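# How far can a set of cumulant matrices be downsized? A sharp bound for joint diagonalization at high accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The JADE algorithm of Cardoso and Souloumiac replaces $n^2$ cumulant matrices by $n$ eigenmatrices. This leaves the joint diagonalization criterion unchanged when the cumulants exactly obey the independent source model. We ask how many matrices are needed when no model is assumed and the off-diagonal criterion must be reproduced, at every unitary matrix, with relative error at most $\varepsilon$.

For $\varepsilon\le n^{-1/2}(\log n)^{-3}$, the worst-case number is $\min\{\sqrt n/\varepsilon,\,n^2\}$, up to absolute constants. For the remaining $\varepsilon\le n^{-1/2}$, the same formula holds within a factor $\sqrt{\log n}$. The upper bound improves on the count $n/\varepsilon$ given by principal component truncation, and is reached by appending random combinations of the discarded eigenmatrices. The lower bound holds for the cumulant set of an explicit random vector, against completely arbitrary replacement matrices.

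## 1 Introduction

This paper concerns the size of the matrix sets used in blind identification. Consider a narrow-band array receiving $n$ independent sources in Gaussian noise. After whitening, its output is
$$\mathbf z=U\mathbf s+\text{noise},$$
where $U$ is an unknown $n\times n$ unitary matrix. Cardoso and Souloumiac [1] estimate $U$ by maximizing over unitary $V$ the criterion
$$C(V,\mathcal N)=\sum_{N\in\mathcal N}|\mathrm{diag}(V^HNV)|^2. \tag{1}$$
Here $\mathcal N$ is the *parallel set* of $\mathbf z$. It consists of $n^2$ slices, the $(t,u)$-th slice having $(p,q)$-th entry $\mathrm{Cum}(z_p,z_q^*,z_t,z_u^*)$.

The cost of a Jacobi sweep is proportional to the number of matrices. JADE therefore relies on Proposition 4 of [1]: under the model, $n$ eigenmatrices give the same criterion as the $n^2$ slices. Sample cumulants, dependent sources and non-Gaussian noise generally break this identity. We determine how far it survives as an approximation.

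We are interested in small relative errors, because the part of the criterion that depends on $V$ can be a small fraction of the energy of the set. For traceless matrices and a Haar-distributed $V$, the diagonals carry on average a fraction $1/(n+1)$ of that energy. An accuracy such as $\varepsilon=1/n$ is thus a natural target.

At that accuracy, eigenmatrix truncation needs order $n^2$ matrices in the worst case, and so does Gaussian mixing. We show that order $n^{3/2}$ matrices suffice when the two devices are combined, and that no method does better. Downsizing to $o(n^2)$ matrices is possible for all sets exactly when $\varepsilon n^{3/2}\to\infty$.

Section 2 states the problem. Section 3 examines the two standard devices and gives the upper and lower bounds. Section 4 describes the algorithm and reviews related work. Section 5 constructs the random vector used for the lower bounds. Proofs are in the appendices.

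## 2 Downsizing a matrix set

### 2.1 Substitutes

A matrix set is a finite list of complex $n\times n$ matrices. Its *energy* is $\sum_N\|N\|_F^2$. Maximizing (1) amounts to minimizing
$$\mathrm{Off}(V,\mathcal N)=\sum_{N\in\mathcal N}\|N\|_F^2-C(V,\mathcal N).$$
We call $\mathcal N'$ an *$\varepsilon$-substitute* for $\mathcal N$ if
$$|\mathrm{Off}(V,\mathcal N')-\mathrm{Off}(V,\mathcal N)|\le\varepsilon\,\mathrm{Off}(V,\mathcal N)\quad\text{for every unitary }V. \tag{2}$$
For $\varepsilon<1$, a joint diagonalizer of $\mathcal N'$ is then optimal for $\mathcal N$ within a factor $(1+\varepsilon)/(1-\varepsilon)$.

If (2) holds after a fixed real number is added to $\mathrm{Off}(\cdot,\mathcal N')$, we speak of an $\varepsilon$-substitute *up to a constant*.

Let $s(n,\varepsilon)$ be the least $s$ such that every set of $n\times n$ matrices has an $\varepsilon$-substitute with at most $s$ members.

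### 2.2 Notations and eigenmatrices

We write $\langle X,Z\rangle=\mathrm{Tr}(X^HZ)$, $\|\cdot\|$ for the operator norm, $e_p$ for the coordinate vectors and $E_{pq}=e_pe_q^T$. The letters $c$ and $K$ denote positive absolute constants, which may change from line to line.

Replacing $N=H+\mathrm iH'$ by the two Hermitian matrices $H,H'$ changes neither $C$ nor $\mathrm{Off}$. Neither does a real orthogonal recombination of a Hermitian list. By diagonalizing the Gram matrix, we may therefore replace any set by
$$\{\lambda_rM_r\mid 1\le r\le n^2\},\qquad \lambda_1\ge\lambda_2\ge\dots\ge0,$$
with orthonormal Hermitian $M_r$. In particular $s(n,\varepsilon)\le n^2$. For a parallel set, the $M_r$ may be taken to be the eigenmatrices of [1], and the $\lambda_r$ are the moduli of their eigenvalues. We use the name eigenmatrices for every set.

Let $v_1,\dots,v_n$ be the columns of $V$. The matrices $v_iv_i^H$ are orthonormal, so the numbers $\sum_i\langle v_iv_i^H,M_r\rangle^2$ lie in $[0,1]$ and add up to $n$. It follows that, for every $V$,
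$$\mathrm{Off}(V,\mathcal N)\ge\omega:=\sum_{r>n}\lambda_r^2, \tag{3}$$
and, for $k>n$,
$$C\big(V,\{\lambda_rM_r\}_{r>k}\big)\le n\lambda_{k+1}^2\le\frac{n\,\omega}{k-n}. \tag{4}$$
We put $\lambda_r=0$ for $r>n^2$. The number $\omega$ is the energy that JADE discards. It vanishes under the model of [1].

## 3 Determining the number of matrices

### 3.1 The approach based on eigenmatrices

By (3) and (4), the $k$ leading matrices $\lambda_rM_r$ form a substitute up to a constant, with $\varepsilon=n/(k-n)$. This is an instance of a known bound for principal components [2], and it calls for about $n/\varepsilon$ matrices. The special structure of cumulants does not improve it.

**Proposition 1.** *Let $n\le k\le n^2/20$. There is a white random vector in $\mathbb C^n$ whose parallel set has the following property. If a set of linear combinations of its $k$ leading eigenmatrices is an $\varepsilon$-substitute up to a constant, then $\varepsilon\ge n/(256k)$.*

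### 3.2 The approach based on random combinations

One may instead form $k$ combinations of the whole set, with independent $N(0,1/k)$ coefficients. Even for a set containing one matrix, this multiplies the criterion by a variable distributed as $\chi_k^2/k$. Order $\varepsilon^{-2}$ combinations are then needed for (2).

### 3.3 Combining the two approaches

Given $k\ge2n$, draw independent standard real Gaussians $g_{jr}$ and form the $2k$ matrices
$$\mathcal N_k=\{\lambda_rM_r\}_{r\le k}\ \cup\ \Big\{\frac1{\sqrt k}\sum_{r>k}g_{jr}\lambda_rM_r\Big\}_{j\le k}. \tag{5}$$

**Proposition 2.** *Let $n\ge2$, $k\ge2n$ and*
$$\beta=\min\Big\{\sqrt{\log n},\ 1+\Big(\frac{n\log^3n}{k}\Big)^{1/4}\Big\}.$$
*For any set $\mathcal N$, with probability at least $9/10$,*
$$\sup_V|\mathrm{Off}(V,\mathcal N_k)-\mathrm{Off}(V,\mathcal N)|\le K\beta\,\frac{\sqrt n}{k}\,\omega. \tag{6}$$
*By (3), $\mathcal N_k$ is then an $\varepsilon$-substitute with $\varepsilon=K\beta\sqrt n/k$.*

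The error in (6) is zero under the model of [1]. Once $k\ge n\log^3n$ we have $\beta\le2$, so the bound is smaller than the truncation bound (4) by a factor of order $\sqrt n$.

### 3.4 A lower bound for all substitutes

The members of a substitute need not be related in any way to the original matrices. This freedom does not help.

**Proposition 3.** *Let $n\ge2$ and $0<\varepsilon<1$. There is a white random vector in $\mathbb C^n$ such that every $\varepsilon$-substitute for its parallel set has at least*
$$c\,\min\{\varepsilon^{-2},\ \sqrt n/\varepsilon,\ n^2\}$$
*members. The same bound holds for $\varepsilon$-substitutes up to a constant, provided that their members are linear combinations of the slices.*

Together, the last two propositions give the main result.

**Proposition 4.** *For $n\ge3$ and $0<\varepsilon\le n^{-1/2}(\log n)^{-3}$,*
$$c\,\min\{\sqrt n/\varepsilon,\ n^2\}\ \le\ s(n,\varepsilon)\ \le\ K\min\{\sqrt n/\varepsilon,\ n^2\}.$$
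*For all $0<\varepsilon\le n^{-1/2}$, the same bounds hold with $K$ replaced by $K\sqrt{\log n}$. Both statements remain true if the sets to be downsized are restricted to parallel sets of white random vectors.*

## 4 A downsizing algorithm

### 4.1 The algorithm

Proposition 2 leads to the following modification of JADE.

- **Step 1.** Whiten the data and form the sample cumulants, as in [1].
- **Step 2.** Compute the $k$ leading eigenpairs, with $k\ge 2n$.
- **Step 3.** Append the $k$ random matrices in (5).
- **Step 4.** Jointly diagonalize these $2k$ matrices.

Step 3 does not require the remaining eigenpairs. It suffices to take Gaussian combinations of the original Hermitian list and subtract their projections on $M_1,\dots,M_k$. The resulting matrices have the law specified in (5).

A Jacobi sweep in step 4 costs $O(kn^3)$ operations. At accuracy $1/n$ this is $O(n^{9/2})$, against $O(n^5)$ for the parallel set.

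The guarantee concerns the criterion of the given data. It asserts nothing about the convergence of the sweeps or the variance of the resulting estimate.

### 4.2 Related approaches

The closest general results are the projection-cost preserving sketches of Cohen, Elder, Musco, Musco and Persu [2], which sharpen those of Feldman, Schmidt and Sohler [3]. They apply here because $\mathrm{Off}(V,\mathcal N)$ is the cost of projecting $\mathcal N$ on the $n$-dimensional span of the $v_iv_i^H$. They give $\lceil n/\varepsilon\rceil$ principal components, with an additive constant, or $O(n/\varepsilon^2)$ random combinations. Our gain of $\sqrt n$ uses the fact that this span is generated by orthogonal rank-one projectors.

Random combinations for joint diagonalization were analysed by Kuleshov, Chaganty and Liang [4], to first order in the noise. He and Kressner [5] treat a single combination, with a loss polynomial in $n$. These works bound the error of a diagonalizer and do not establish (2).

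For real diagonal matrices with joint eigenvalue vectors $d_1,\dots,d_n$,
$$\mathrm{Off}(V,\mathcal N)=\sum_i\sum_{p<q}|V_{pi}|^2|V_{qi}|^2\,|d_p-d_q|^2.$$
Downsizing is then the Johnson–Lindenstrauss problem, for which see [6, 7]; a counterpart for clustering is in [8]. In the diagonal case $n-1$ matrices always give an exact substitute. The growth beyond $n$ in Proposition 4 is thus due to noncommutativity.

Several ideas in the proofs come from elsewhere:

- Keeping the leading part exactly and sampling the rest is the principle of the Hutch++ trace estimator [9]. That estimator approximates one number, whereas (6) is uniform over the unitary group.
- The factorization in Appendix A is a change of density, of the kind used for noncommutative Khintchine inequalities [10].
- Bansal, Jiang and Meka [11] removed leading covariance directions in order to apply the inequality of [12], as we do.
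- The last step of the lower bound is a rank argument in the spirit of Alon [13].

## 5 A cumulant set that resists downsizing

Let $1\le L\le m$ and $4m\le n$. Choose four disjoint copies $\mathcal A,\mathcal B,\mathcal A',\mathcal B'$ of $\mathbb Z_m$ among the $n$ indices. Write $a'\in\mathcal A'$ for the copy of $a\in\mathcal A$, and $b'\in\mathcal B'$ for the copy of $b\in\mathcal B$.

Let $\Gamma\subset\mathcal A\times\mathcal B$ consist of the pairs with $b-a\in\{0,\dots,L-1\}$ modulo $m$. This graph is a disjoint union of $L$ perfect matchings and has $M=Lm$ edges. Give each edge a weight $w_{ab}\in(0,1]$.

Set $z_p=\varrho_pe^{\mathrm i\phi_p}$. The moduli are independent Rayleigh variables with $\mathbb E\varrho_p^2=1$, independent of the phases. Relative to the uniform law, the phases have the nonnegative density
$$1+\frac1M\sum_{(a,b)\in\Gamma}w_{ab}\cos(\phi_a-\phi_b+\phi_{b'}-\phi_{a'}).$$
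Any three coordinates of $\mathbf z$ are independent standard circular Gaussians, so $\mathbf z$ is white.

The constant term of the density produces the Gaussian moments. Hence $\mathrm{Cum}(z_p,z_q^*,z_t,z_u^*)$ vanishes unless $\{p,t\}$ and $\{q,u\}$ are, in either order, $\{a,b'\}$ and $\{b,a'\}$ for an edge $(a,b)$. In that case it equals $\kappa w_{ab}$, with $\kappa=(\mathbb E\varrho_1)^4/(2M)$.

A common scale factor does not affect (2), so we divide by $\kappa$. The nonzero slices are then
$$w_{ab}E_{ab},\quad w_{ab}E_{b'a'}\qquad\big((a,b)\in\Gamma\big),$$
$$\sum_{a:(a,b)\in\Gamma}w_{ab}E_{aa'}\quad(b\in\mathcal B),\qquad \sum_{b:(a,b)\in\Gamma}w_{ab}E_{b'b}\quad(a\in\mathcal A), \tag{7}$$
together with their transposes. They have three properties.

- **P1.** The energy is at most $8M$, with equality for unit weights.
- **P2.** The diagonals, the $\mathcal A\times\mathcal A$ blocks and the $\mathcal B\times\mathcal B$ blocks all vanish. The nonzero $\mathcal A\times\mathcal B$ blocks are the $w_{ab}E_{ab}$, each occurring once.
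- **P3.** The set $\Omega$ of unordered index pairs carrying a nonzero entry is a disjoint union of $L+1$ matchings. Of these, $L$ come from $\Gamma$ and its primed copy. The last consists of the pairs $\{a,a'\}$ and $\{b,b'\}$.

Appendix B proves the following explicit form of Proposition 3.

**Proposition 5.** *Take unit weights. Suppose that $32$ divides $m$ and that $\varepsilon L\sqrt m\le2^{-17}$. Then every $\varepsilon$-substitute for this parallel set has more than $Lm/4$ members. So does every $\varepsilon$-substitute up to a constant that consists of linear combinations of the slices.*

## Conclusion

Without the source model, order $\min\{\sqrt n/\varepsilon,n^2\}$ matrices are necessary in the worst case, and always sufficient, to reproduce the joint diagonalization criterion to accuracy $\varepsilon\le n^{-1/2}(\log n)^{-3}$. Leading eigenmatrices alone can fall short of this by a factor of order $\sqrt n$. Together with random combinations of the remaining eigenmatrices, they are optimal up to a constant factor.

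A gap of at most $\sqrt{\log n}$ remains for $n^{-1/2}(\log n)^{-3}<\varepsilon\le n^{-1/2}$, and we do not determine $s(n,\varepsilon)$ for larger $\varepsilon$. The lower bound uses complex rotations and a vector far from the independent source model. It does not settle the real orthogonal case or the behaviour of typical sample cumulants.

## Appendix A: A factorization of Hermitian sets

**Lemma.** *Let $T_r$ be Hermitian $n\times n$ matrices and let $\rho>0$. There are Hermitian matrices $R\succeq\rho I$ and $Y_r$ such that*
$$T_r=\tfrac12(RY_r+Y_rR),\qquad \sum_rY_r^2\preceq I,\qquad \mathrm{Tr}R^2\le2\sum_r\|T_r\|_F^2+n\rho^2.$$
*Moreover, $\|\sum_r\theta_rY_r\|_F\le\rho^{-1}\|\sum_r\theta_rT_r\|_F$ for all real $\theta_r$.*

**Proof.** Put $\mathcal L_R(Y)=(RY+YR)/2$. For $R\succeq\rho I$, this is a self-adjoint operator on Hermitian matrices, with all eigenvalues at least $\rho$. Define $Y_r=\mathcal L_R^{-1}T_r$. The first and last assertions then hold for every such $R$.

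Choose $R$ to minimize
$$\Phi(R)=\mathrm{Tr}R+\sum_r\langle T_r,\mathcal L_R^{-1}T_r\rangle$$
over $R\succeq\rho I$. A minimizer exists because $\Phi$ is continuous and $\Phi(R)\ge\mathrm{Tr}R$. With $S=\sum_rY_r^2$, the derivative of $\Phi$ in a Hermitian direction $H$ is
$$\mathrm{Tr}H-\sum_r\langle Y_r,\mathcal L_HY_r\rangle=\mathrm{Tr}\big(H(I-S)\big).$$

Every direction $H\succeq0$ is feasible, so $S\preceq I$.

The direction $H=\rho^2I-R^2$ is also feasible. Indeed, for each eigenvalue $x\ge\rho$ of $R$ and small $t>0$,
$$x-t(x^2-\rho^2)-\rho=(x-\rho)\big(1-t(x+\rho)\big)\ge0.$$
Nonnegativity of the derivative in this direction gives $\mathrm{Tr}R^2\le\mathrm{Tr}(R^2S)+n\rho^2$. Finally,
$$2\|T_r\|_F^2=\mathrm{Tr}(R^2Y_r^2)+\|R^{1/2}Y_rR^{1/2}\|_F^2,$$
so $\mathrm{Tr}(R^2S)\le2\sum_r\|T_r\|_F^2$. ∎

## Appendix B: Proofs

We use two published facts. In both, $g$ is a standard real Gaussian vector.

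**F1** (matrix deviation inequality [14]). Let $G$ be a $k\times d$ matrix with independent $N(0,1/k)$ entries, and let $\mathcal S\subset\mathbb R^d$ be bounded. Then
$$\mathbb E\sup_{t\in\mathcal S}\big|\,|Gt|-|t|\,\big|\le\frac K{\sqrt k}\,\mathbb E\sup_{t\in\mathcal S}|g^Tt|.$$

**F2** (Gaussian matrix series). Let $n\ge2$, and let $Y_r$ be Hermitian $n\times n$ matrices. Suppose that $\sum_rY_r^2\preceq I$ and $\|\sum_r\theta_rY_r\|_F\le\nu|\theta|$ for all real $\theta$. Then
$$\mathbb E\Big\|\sum_rg_rY_r\Big\|\le\min\Big\{\sqrt{2\log 2n},\ \ 2+K\nu^{1/2}(\log n)^{3/4}\Big\}.$$
The first bound is in [15, Chapter 4]. The second is the main inequality of [12], combined with the bound $2\|\sum_rY_r^2\|^{1/2}$ on the norm of the associated free model.

### Proof of Proposition 2

We may assume $\omega>0$ and $k<n^2$, since otherwise the error is zero. For $r>k$, put $T_r=\lambda_rM_r$. Let $\tau=\sum_{r>k}\lambda_r^2$ and $\mu=\lambda_{k+1}^2$. Since $k\ge2n$,
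$$\tau\le\omega,\qquad\mu\le2\omega/k.$$
Let $G=(g_{jr}/\sqrt k)$ and $c_i=(v_i^HT_rv_i)_{r>k}$. The leading eigenmatrices cancel, leaving
$$\mathrm{Off}(V,\mathcal N_k)-\mathrm{Off}(V,\mathcal N)=\frac1k\sum_{j\le k}\sum_{r>k}(g_{jr}^2-1)\lambda_r^2-\sum_i\big(|Gc_i|^2-|c_i|^2\big). \tag{8}$$

The first term does not depend on $V$. It has mean zero and variance at most $2\mu\tau/k\le4\omega^2/k^2$. By Chebyshev's inequality, its modulus is at most $10\omega/k$ with probability at least $24/25$.

For the second term, apply the lemma with $\rho^2=\omega/n$. We obtain $\mathrm{Tr}R^2\le3\omega$, and F2 applies with $\nu^2=\mu/\rho^2\le2n/k$. Hence
$$W:=\mathbb E\Big\|\sum_rg_rY_r\Big\|\le K\beta,\qquad W\le2\sqrt n.$$
Consider the set
$$\mathcal S=\{(\mathrm{Re}\,x^HY_ry)_r:\ |x|=|y|=1\}.$$
It satisfies $\sup_{t\in\mathcal S}|g^Tt|=\|\sum_rg_rY_r\|$. By F1 and Markov's inequality, with probability at least $19/20$,
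$$\delta:=\sup_{t\in\mathcal S}\big|\,|Gt|-|t|\,\big|\le KW/\sqrt k.$$

The factorization gives $v_i^HT_rv_i=\mathrm{Re}\,(Rv_i)^HY_rv_i$. Thus $c_i\in|Rv_i|\,\mathcal S$, and
$$\big|\,|Gc_i|^2-|c_i|^2\big|\le2\delta|c_i|\,|Rv_i|+\delta^2|Rv_i|^2.$$
For every unitary $V$ we have $\sum_i|Rv_i|^2=\mathrm{Tr}R^2\le3\omega$. By (4) we also have $\sum_i|c_i|^2\le2n\omega/k$. The Cauchy–Schwarz inequality now bounds the modulus of (8), for all $V$ at once, by
$$\omega\Big(\frac{10}k+5\delta\sqrt{\frac nk}+3\delta^2\Big)\le K\omega\,\frac{1+W\sqrt n+W^2}{k}\le K\beta\frac{\sqrt n}k\,\omega.$$
The two exceptional events have total probability less than $1/10$. ∎

### A test by plane rotations

The lower bounds rest on the following observation. For orthonormal $x,y$, define
$$\gamma_{\mathcal N}(x,y)=\frac12\sum_{N\in\mathcal N}\Big(|x^HNy|^2+|y^HNx|^2-|x^HNx-y^HNy|^2\Big).$$
Suppose that two columns $x,y$ of $V$ are replaced by $(x\pm e^{\mathrm i\phi}y)/\sqrt2$, with $\phi$ uniform. The two new diagonal entries of $V^HNV$ are
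$$\tfrac12(x^HNx+y^HNy)\pm\tfrac12(e^{\mathrm i\phi}x^HNy+e^{-\mathrm i\phi}y^HNx).$$
The mean increase of $C(V,\mathcal N)$ is therefore $\gamma_{\mathcal N}(x,y)$.

Let $\mathcal N$ be a parallel set from Section 5, and let $\mathcal N'$ be an $\varepsilon$-substitute, possibly up to a constant. Put
$$\eta=16\varepsilon M.$$
By P1 and (2), any two values of the function $V\mapsto C(V,\mathcal N')-C(V,\mathcal N)$ differ by at most $\eta$.

It follows that every orthonormal system $x_1,y_1,\dots,x_\ell,y_\ell$ satisfies
$$\sum_i\big|\gamma_{\mathcal N'}(x_i,y_i)-\gamma_{\mathcal N}(x_i,y_i)\big|\le\eta. \tag{9}$$
To see this, complete the system to a basis. Form one new basis by rotating the pairs where the difference is positive, and another by rotating the pairs where it is negative. Compare the two and average over the phases.

### Proof of Proposition 1

The hypothesis forces $n\ge20$. Take $m=\lfloor n/4\rfloor\ge n/5$ and $L=\lceil k/(4m)\rceil+1$. Then $L\le4k/n\le m$. Give weight $1/2$ to one perfect matching of $\Gamma$, and weight $1$ to the other edges.

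The cumulant operator of [1] maps $E_{ut}$ to the $(t,u)$-th slice. In our normalization it maps $E_{ab}$ to $w_{ab}E_{a'b'}$, and $E_{a'b'}$ to $w_{ab}E_{ab}$. The matrices $E_{ab}\pm E_{a'b'}$ and their transposes are thus eigenmatrices, with eigenvalues $\pm w_{ab}$.

At least $4(L-1)m\ge k$ eigenvalues have modulus at least $1$. The $k$ leading eigenmatrices are therefore orthogonal to $E_{ab}$ and $E_{ba}$ for every edge of weight $1/2$. They also have zero diagonal, since they lie in the span of the slices.

On each of these $m$ edges we obtain $\gamma_{\mathcal N'}(e_a,e_b)=0$, whereas $\gamma_{\mathcal N}(e_a,e_b)=1/4$. By (9), $m/4\le16\varepsilon Lm$. Hence $\varepsilon\ge1/(64L)\ge n/(256k)$. ∎

### Proof of Proposition 5

Suppose that $\mathcal N'$ has at most $M/4$ members. Split them into at most $M/2$ Hermitian matrices $H_r$, and let $X_r$ be the $\mathcal A\times\mathcal B$ block of $H_r$.

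**Step 1: the diagonal blocks contribute little.** We claim that
$$\sum_i\sum_r(x_i^HH_rx_i-y_i^HH_ry_i)^2\le57\eta \tag{10}$$
for all orthonormal systems $(x_i)_{i\le\ell}$ in $\mathbb C^{\mathcal A}$ and $(y_i)_{i\le\ell}$ in $\mathbb C^{\mathcal B}$.

If $\mathcal N'$ consists of combinations of the slices, the left side is zero by P2. So assume that (2) holds without an added constant.

Apply (9) to the coordinate pairs of each of the $L+1$ matchings in P3. Since $\sum_\Omega2\gamma_{\mathcal N}(e_p,e_q)=8M$, we get
$$\sum_{\{p,q\}\in\Omega}2\gamma_{\mathcal N'}(e_p,e_q)\ge8M-2(L+1)\eta.$$
On the other hand, (2) at $V=I$ gives $\mathrm{Off}(I,\mathcal N')\le8M+\eta/2$. Subtracting,
$$\sum_r\sum_{\substack{p\ne q\\ \{p,q\}\notin\Omega}}|(H_r)_{pq}|^2+\sum_r\sum_{\{p,q\}\in\Omega}\big((H_r)_{pp}-(H_r)_{qq}\big)^2\le5L\eta. \tag{11}$$
The first inner sum is over ordered pairs.

Write the $\mathcal A\times\mathcal A$ block of $H_r$ as $A_r+\alpha_rI$, and the $\mathcal B\times\mathcal B$ block as $B_r+\alpha_r'I$, with $A_r$ and $B_r$ traceless. Since $\Gamma$ is regular, $\alpha_r-\alpha'_r$ is the mean of $(H_r)_{aa}-(H_r)_{bb}$ over its edges. By (11) and convexity,
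$$\sum_r(\alpha_r-\alpha_r')^2\le5\eta/m. \tag{12}$$

Now take $V=V_0\oplus I$, with $V_0$ unitary on $\mathbb C^{\mathcal A}$. Then $C(V,\mathcal N)=0$ by P2, while $C(V,\mathcal N')$ equals $C(V_0,\{A_r\})$ plus a term independent of $V_0$. Any two values of $C(\cdot,\{A_r\})$ therefore differ by at most $\eta$.

Let $\sigma=\sum_r\|A_r\|_F^2$. A uniform unit vector $v\in\mathbb C^m$ satisfies $\mathbb E(v^HA_rv)^2=\|A_r\|_F^2/(m(m+1))$. The Haar mean of $C(\cdot,\{A_r\})$ is thus $\sigma/(m+1)$, and
$$C(V_0,\{A_r\})\le\frac\sigma{m+1}+\eta\quad\text{for all }V_0. \tag{13}$$
Bound the diagonal part of $\sigma$ by (13) at $V_0=I$, and its off-diagonal part by (11). This gives
$$\sigma\le\frac{\sigma}{m+1}+\eta+5L\eta,\qquad\text{so}\qquad\frac\sigma{m+1}\le\frac{6L\eta}m\le6\eta.$$
By (13), $C(V_0,\{A_r\})\le7\eta$ for all $V_0$. The same holds for $\{B_r\}$.

Each difference in (10) equals $x_i^HA_rx_i-y_i^HB_ry_i+(\alpha_r-\alpha_r')$. Using (12) and $\ell\le m$, the sum in (10) is at most $3(7\eta+7\eta+5\eta)=57\eta$.

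**Step 2: a uniform bound on large subspaces.** On the space of complex $\mathcal A\times\mathcal B$ matrices, let $\Pi$ be the orthogonal projection that keeps the entries in $\Gamma$. Define
$$\Delta(Z)=\sum_r\langle X_r,Z\rangle X_r-\Pi Z,\qquad h(x,y)=\langle xy^H,\Delta(xy^H)\rangle.$$
For unit vectors $x\in\mathbb C^{\mathcal A}$ and $y\in\mathbb C^{\mathcal B}$, P2 gives
$$h(x,y)=\gamma_{\mathcal N'}(x,y)-\gamma_{\mathcal N}(x,y)+\tfrac12\sum_r(x^HH_rx-y^HH_ry)^2.$$
By (9) and (10), $\sum_i|h(x_i,y_i)|\le30\eta$ for all orthonormal systems as above.

Choose $\ell=m/32$ pairs successively. At each stage, maximize $|h(x,y)|$ over unit vectors $x$ orthogonal to the earlier $x_i$ and unit vectors $y$ orthogonal to the earlier $y_i$. The successive maxima do not increase, and their sum is at most $30\eta$.

Let $\mathcal X\subset\mathbb C^{\mathcal A}$ and $\mathcal Y\subset\mathbb C^{\mathcal B}$ be the orthogonal complements of the chosen vectors. Then
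$$|h(x,y)|\le\vartheta\,|x|^2|y|^2\quad(x\in\mathcal X,\ y\in\mathcal Y),\qquad\vartheta:=\frac{30\eta}{\ell}=15360\,\varepsilon L.$$

Take $x,\tilde x\in\mathcal X$ and $y,\tilde y\in\mathcal Y$, all of norm at most one. The number $\tilde x^H\Delta(xy^H)\tilde y$ is the coefficient of $e^{-\mathrm i(\phi-\psi)}$ in the trigonometric polynomial
$$h(x+e^{\mathrm i\phi}\tilde x,\ y+e^{\mathrm i\psi}\tilde y).$$
Each argument has mean squared norm at most $2$, so this coefficient has modulus at most $4\vartheta$.

Let $P_1,P_2$ be the orthogonal projectors on $\mathcal X,\mathcal Y$. The map $JZ=P_1ZP_2$ is an orthogonal projection on matrices, and $JE_{ab}=(P_1e_a)(P_2e_b)^H$. We have just shown that $\|J\Delta JE_{ab}\|\le4\vartheta$. These matrices are $m\times m$, so
$$\sum_{(a,b)\in\Gamma}\|J\Delta JE_{ab}\|_F^2\le16\,\vartheta^2mM. \tag{14}$$

**Step 3: the rank argument.** Consider the matrices $Z$ in the range of $\Pi$ that satisfy $\langle X_r,JZ\rangle=0$ for all $r$. They form a space of dimension at least $M/2$. Let $(Z_j)$ be an orthonormal basis of this space, and put $\delta_j=1-\langle Z_j,JZ_j\rangle\in[0,1]$.

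Since $I-J$ is positive semidefinite and $\Gamma$ is $L$-regular,
$$\sum_j\delta_j\le\sum_{(a,b)\in\Gamma}\big(1-(P_1)_{aa}(P_2)_{bb}\big)\le\sum_{(a,b)\in\Gamma}\big(2-(P_1)_{aa}-(P_2)_{bb}\big)=2L\ell=\frac M{16}.$$
By construction $J\Delta JZ_j=-J\Pi JZ_j$. Therefore
$$\|J\Delta JZ_j\|_F\ge\langle Z_j,J\Pi JZ_j\rangle=\|\Pi JZ_j\|_F^2\ge(1-\delta_j)^2.$$
The left side of (14) is the same for every orthonormal basis of the range of $\Pi$. It is thus at least
$$\sum_j(1-\delta_j)^4\ge\frac M2-4\sum_j\delta_j\ge\frac M4.$$
Comparison with (14) gives $\vartheta\ge1/(8\sqrt m)$. That is, $\varepsilon L\sqrt m\ge1/122880>2^{-17}$, contrary to the hypothesis. ∎

### Proof of Proposition 3

Put $c_0=2^{-17}$ and $m_0=\min\{n/4,\ c_0^2/\varepsilon^2\}$.

If $m_0<32$, then $\min\{\varepsilon^{-2},n^2\}$ is bounded by an absolute constant, and it suffices to exclude the empty set. Take independent unit-variance coordinates, exactly one of which has nonzero kurtosis. Then $\mathrm{Off}$ takes both the value zero and a positive value, so no constant function satisfies (2).

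Otherwise, let $m$ be the largest multiple of $32$ not exceeding $m_0$, so that $m\ge m_0/2$. Put
$$L=\min\{m,\ \lfloor c_0/(\varepsilon\sqrt m)\rfloor\}\ge1.$$
Proposition 5 applies, and there are two cases.

- If $m_0=n/4$, then $Lm\ge\min\{m^2,\ c_0\sqrt m/(2\varepsilon)\}\ge c\min\{n^2,\sqrt n/\varepsilon\}$.
- If $m_0=c_0^2/\varepsilon^2$, then $Lm\ge m\ge c\,\varepsilon^{-2}$. ∎

### Proof of Proposition 4

For $\varepsilon\le n^{-1/2}$ we have $\varepsilon^{-2}\ge\sqrt n/\varepsilon$, so Proposition 3 gives the lower bound, already for parallel sets. The upper bound $n^2$ was noted in Section 2.2.

Let $K\ge2$ be the constant of Proposition 2. If $\varepsilon\le n^{-1/2}(\log n)^{-3}$, take $k=\lceil2K\sqrt n/\varepsilon\rceil$. Then $k\ge2n\log^3n$, so $\beta\le2$. For any $\varepsilon\le n^{-1/2}$, one may take $k=\lceil K\sqrt{n\log n}/\varepsilon\rceil\ge2n$ and use $\beta\le\sqrt{\log n}$. In both cases $\mathcal N_k$ is an $\varepsilon$-substitute with positive probability, and it has at most $2k$ members. ∎

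## References

[1] J.-F. Cardoso and A. Souloumiac, "Blind beamforming for non-Gaussian signals," *IEE Proceedings F*, 140(6):362–370, 1993.

[2] M. B. Cohen, S. Elder, C. Musco, C. Musco and M. Persu, "Dimensionality reduction for k-means clustering and low rank approximation," *Proc. STOC*, 2015.

[3] D. Feldman, M. Schmidt and C. Sohler, "Turning big data into tiny data: constant-size coresets for k-means, PCA and projective clustering," *Proc. SODA*, 2013.

[4] V. Kuleshov, A. T. Chaganty and P. Liang, "Tensor factorization via matrix factorization," *Proc. AISTATS*, 2015.

[5] H. He and D. Kressner, "Randomized joint diagonalization of symmetric matrices," *SIAM J. Matrix Anal. Appl.*, 45, 2024.

[6] K. G. Larsen and J. Nelson, "Optimality of the Johnson–Lindenstrauss lemma," *Proc. FOCS*, 2017.

[7] V. Jain, "The sharp dimension bound in the Johnson–Lindenstrauss lemma," arXiv:2608.13782, 2026.

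[8] K. Makarychev, Y. Makarychev and I. Razenshteyn, "Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering," *Proc. STOC*, 2019.

[9] R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff, "Hutch++: optimal stochastic trace estimation," *Proc. SOSA*, 2021.

[10] G. Pisier and É. Ricard, "The non-commutative Khintchine inequalities for $0<p<1$," *J. Inst. Math. Jussieu*, 16, 2017.

[11] N. Bansal, H. Jiang and R. Meka, "Resolving matrix Spencer conjecture up to poly-logarithmic rank," *Proc. STOC*, 2023.

[12] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, "Matrix concentration inequalities and free probability," *Inventiones Mathematicae*, 234:419–487, 2023.

[13] N. Alon, "Perturbed identity matrices have high rank: proof and applications," *Combinatorics, Probability and Computing*, 18, 2009.

[14] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2169, 2017.

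[15] J. A. Tropp, "An introduction to matrix concentration inequalities," *Foundations and Trends in Machine Learning*, 8(1–2), 2015.
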